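# Fast Convergence of Random Reshuffling under the Polyak-Łojasiewicz Condition Needs Over-Parameterization but Not Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with a constant step size can reach the exact minimizer of a finite sum only if the model interpolates the data. Known linear rates for random reshuffling (RR) also assume interpolation, and we ask whether RR needs it. We consider sums of $n$ smooth, possibly non-convex functions of $d$ parameters whose average is Polyak-Łojasiewicz (PL), with condition number $\kappa$ and a unique minimizer. We prove that if RR converges with a constant step size in the usual range, then either the model interpolates or $n=O(d\,\kappa^2\log 2\kappa)$. Conversely, whenever $\kappa\gtrsim\max\{1,n/d\}$, there is a non-interpolating problem on which RR converges linearly from every starting point. For fixed large $\kappa$, the threshold is therefore $d\asymp n$. For convex losses we determine exactly when RR converges, and show that at most $2d$ samples can remain unfitted, whatever the condition number.

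## 1 Introduction

Our subject is the finite-sum problem
$$
\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\}.
$$
For a step size $\eta>0$, let $G_i(x)=x-\eta\nabla f_i(x)$. SGD applies these maps with independent uniform indices. RR draws a fresh uniform permutation $\pi^t$ of $[n]=\{1,\dots,n\}$ in epoch $t$ and computes
$$
x^{t}=G_{\pi^t_n}\circ\cdots\circ G_{\pi^t_1}(x^{t-1}).
$$
The incremental gradient method (IG) uses the same permutation in all epochs.

Fan, Thrampoulidis and Schmidt [7] proved that RR converges linearly on over-parameterized PL problems. As is customary, they express over-parameterization through growth conditions that imply *interpolation*, meaning that every $\nabla f_i$ vanishes at the solution. The number of parameters plays no role in their analysis.

For SGD this is the right assumption, since a step on an unfitted sample moves the iterate off the solution. RR, however, uses every sample once before its next iterate is reported, so the rest of the epoch could undo that step. This raises the converse question: *if RR converges with a constant step size, must the model be over-parameterized?*

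We show that it must, provided the word is allowed both of its meanings. Either the model interpolates, or the number of parameters is at least proportional to the number of samples. The second case occurs without the first, and there RR converges linearly while SGD and IG fail.

## 2 Related Work

*Constant Step Sizes under Interpolation:* growth conditions give convergence of IG [19] and linear rates for SGD [18, 21]. Linear rates for RR under interpolation follow from [13, 14] and were sharpened for PL functions in [7]. Recent analyses allow all step sizes below $2/L$ for convex losses [11], and give sharp rates for strongly convex averages of non-convex losses [10]. A survey is given in [6]. Without interpolation, these guarantees have an additive error that does not vanish at a constant step size.

*Necessary Conditions:* the closest result is due to Cevher and Vũ [3]. They show that if SGD contracts in mean square at every step, then a strong growth condition holds along its iterates. Their proof uses unbiasedness and does not apply to RR. The lower bounds for RR in [4, 11, 15, 17] exhibit particular hard problems, and do not identify the problems on which RR converges.

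*Chosen Permutations:* in one dimension, specially chosen permutations can give exponential convergence without interpolation [16]. Lu et al. [12] use vector balancing to construct good orders. Our orders are uniformly random, and vector balancing enters only as a way to prove impossibility.

## 3 Assumptions

The first two assumptions are those of [7]. Our $L$ is their $L_{\max}$.

**Assumption 1 (Smoothness).** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 2 ($\mu$-PL).** The minimum $f^*$ of $f$ is attained, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We set $\kappa=L/\mu\geq 1$.

**Assumption 3 (Uniqueness).** The minimizer $x^*$ of $f$ is unique.

Assumptions 1–3 imply [8] that
$$
f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2,\qquad \|\nabla f(x)\|\ge\mu\|x-x^*\|. \tag{1}
$$

Assumption 3 excludes a trivial cancellation. Take equally many copies of the functions $\pm x+\frac12\operatorname{dist}(x,[-1,1])^2$. For small $\eta$, an epoch started at $0$ stays in the solution set and returns to $0$. Redundant parameters cause no such difficulty. If $f_i(x)=\phi_i(Ax)$ and the optimal value of $Ax$ is unique, our results apply on the row space of $A$, with $d=\operatorname{rank}A$.

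We write
$$
g_i=\nabla f_i(x^*),\qquad g_S=\sum_{i\in S}g_i\quad(S\subseteq[n]),
$$
so that $g_{[n]}=0$. Sample $i$ is *fitted* if $g_i=0$, and interpolation means that all samples are fitted. The strong growth condition (SGC) asks that $\frac1n\sum_i\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2$ for all $x$. It implies interpolation, and by (1) interpolation implies it with $\rho=\kappa^2$.

Our necessary conditions use a very weak notion of convergence.

**Definition 1.** RR *converges at step size $\eta$* if, for some $x^0$, we have $x^t\to x^*$ with positive probability.

## 4 Contributions

**Table 1.** Constant-step convergence on problems that do not interpolate. Here $C$ and $\kappa_0$ are absolute constants.

| Method and losses | Convergence is impossible | Linear convergence occurs on some problem |
|---|---|---|
| SGD | always (cf. [3]) | never |
| RR, smooth losses | if $n>Cd\kappa^2\log2\kappa$ (Theorem 1) | if $\kappa\ge\kappa_0\max\{1,n/d\}$ (Theorem 2) |
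| RR, smooth convex losses | with more than $2d$ unfitted samples (Theorem 3) | with $2d$ unfitted samples (Section 6) |

*Over-Parameterization Is Necessary:* when $n$ is large compared with $d$, the SGC is necessary for RR to converge at any rate. This is a converse to the RR theorem of [7], and it needs no convexity.

*Interpolation Is Not Necessary:* with $d=n+1$ and a condition number independent of $n$, RR can converge at the interpolation rate although no sample is fitted.

*Convex Losses:* we give a necessary and sufficient condition for convergence. We also classify the possible gradients $(g_1,\dots,g_n)$ of a problem on which RR converges.

*Comparison with SGD and IG:* the rates of the three methods in [7] differ by polynomial factors. Without interpolation the difference is qualitative. On every such problem where RR converges with $\eta<1/L$, SGD does not converge, and IG has a spurious fixed point for every order (Proposition 1 in Appendix A).

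## 5 Convergence Results

The first two theorems concern step sizes $\eta\le1/(2nL)$, a range that contains all those used for RR in [7]. The proofs are in Appendix C.

**Theorem 1 (RR + $\mu$-PL, necessity).** *Let Assumptions 1–3 hold with $n>d$, and suppose that RR converges at a step size $\eta\le1/(2nL)$. Then either interpolation holds or*
$$
n\le1300\,\kappa^2d\,\big(2+\log(n/d)\big). \tag{2}
$$
*Inequality (2) implies $n\le Cd\kappa^2\log2\kappa$ for an absolute constant $C$.*

*Remark 1.* Under the SGC and for $\eta\le\min\{1/(2nL),\,1/(2\sqrt2L\sqrt{n\rho})\}$, Theorem 1 of [7] gives
$$
\mathbb E f(x^T)-f^*\le(1-\tfrac14n\mu\eta)^T(f(x^0)-f^*).
$$
Hence, when $n>Cd\kappa^2\log2\kappa$, the following are equivalent: interpolation, the SGC, convergence of RR at one step size $\eta\le1/(2nL)$, and linear convergence of RR at all small step sizes.

**Theorem 2 (RR + $\mu$-PL, no interpolation).** *There is an absolute constant $\kappa_0$ with the following property. Let $n\ge3$, $d\ge4$, $L/\mu\ge\kappa_0\max\{1,n/d\}$ and $0<\eta\le1/(2nL)$. Then there is a non-interpolating problem satisfying Assumptions 1–3 on which, for every $x^0$ and $T$,*
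$$
\mathbb E\|x^T-x^*\|^2\le(1-\tfrac14n\mu\eta)^T\|x^0-x^*\|^2 .
$$
*If $d>n$, the problem has the form $f_i(x)=f(x)+\langle g_i,x\rangle$ with every $g_i\ne0$.*

*Remark 2.* The contraction factor is the one in Remark 1. Replacing $f_i(x)$ by $\lambda^2f_i(x/\lambda)$ makes the gradient noise arbitrarily large without changing $L$, $\mu$ or the rate. The problem is built for the given $\eta$, and we make no claim about it at other step sizes.

**Theorem 3 (RR + $\mu$-PL + convex losses).** *Let Assumptions 1–3 hold, let each $f_i$ be convex, and let $0<\eta<2/L$.*

*(a) RR converges at step size $\eta$ if and only if*
$$
\nabla f_j(x^*-\eta g_S)=g_j\qquad\text{for all }S\subseteq[n]\text{ and }j\notin S. \tag{3}
$$
*In that case, for every $x^0$,*
$$
\mathbb E\|x^T-x^*\|^2\le\big(1-\mu\eta(1-\eta L/2)\big)^T\|x^0-x^*\|^2.
$$

*(b) If (3) holds, the samples can be partitioned into groups so that*
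$$
\textstyle\sum_ic_ig_i=0\quad\Longleftrightarrow\quad c\text{ is constant on every group}. \tag{4}
$$
*In particular, at most $2d$ samples are unfitted.*

*(c) Conversely, any vectors $g_1,\dots,g_n\in\mathbb R^d$ satisfying (4) for some partition are the gradients at the minimizer of a problem with convex losses that satisfies Assumptions 1–3, for some $\mu>0$, and satisfies (3) for all $\eta<2/L$.*

*Remark 3.* The points $x^*-\eta g_S$ were introduced by Mishchenko et al. [13], and (3) says that their *shuffling variance* is zero. Condition (4) says that each group is fitted as a whole and that the gradients satisfy no other linear relation. If no proper nonempty subset of the $g_i$ sums to zero, it forces $d\ge n-1$.

### 5.1 Proof Sketch

Every permutation occurs infinitely often. So if RR converges, then an epoch started at $x^*$ returns to $x^*$ in every order, and disjoint blocks of steps commute at $x^*$.

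For Theorem 1, suppose for simplicity that all $g_i$ have unit norm. Some block $A$ of samples carries $x^*$ to a point $y$ at distance $\gtrsim\eta n/\sqrt d$. A block $B$ whose gradients nearly cancel can be ordered so that it never moves much farther than $\eta\sqrt d$. Since $A$ and $B$ commute, the total gradient of $B$ is nearly the same at $y$ as at $x^*$. We cover the data by two such blocks $B$, and conclude that, up to a logarithm,
$$
\mu\,\eta n/\sqrt d\;\lesssim\;\|\nabla f(y)\|\;\lesssim\;L\,\eta\sqrt d .
$$
Unequal norms cost one more factor of $\kappa$.

When $d>n$, the iterate can record which samples the epoch has used. For Theorem 2 we make $\nabla f$, at each point reachable from $x^*$ within an epoch, depend only on the *number* of samples used. These gradients lie in two extra coordinates and sum to zero over the epoch. They are large enough for the PL inequality, and their total effect is zero in every order.

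## 6 An Example

A classification problem with contradictory labels attains the bound $2d$. Let $\ell(t)=\frac12-t+\frac12t_+^2$, where $t_+=\max\{t,0\}$. This agrees with the smoothed hinge loss for $t\le1$. Present each coordinate vector once with each label, so that the $n=2d$ losses are $\ell(x_k)$ and $\ell(-x_k)$. Then $f(x)=\frac12+\|x\|^2/(2n)$, and no sample is fitted at $x^*=0$.

Let $\eta\le1$ and, by symmetry, $x_k\ge0$. One epoch maps $x_k$ to
$$
(1-\eta)x_k\qquad\text{or}\qquad x_k-\eta(x_k-\eta)_+,
$$
according to whether the positive or the negative label comes first. With $\eta=1$, RR is therefore exactly at $x^*$ after $T$ epochs with probability at least $1-d2^{-T}$. IG with the negative label first leaves every $x_k\in[0,\eta]$ unchanged.

Now list every sample twice. This does not change $f$, $L$, $\mu$ or the gradient variance. But there are $4d$ unfitted samples, so by Theorem 3 RR no longer converges at any step size below $2/L$.

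## 7 Conclusion

For PL objectives with a fixed condition number, constant-step RR needs either interpolation or a number of parameters proportional to the number of samples, and both cases occur. For convex losses the sharp limit is two unfitted samples per parameter.

We have not determined the dependence on $\kappa$ for non-convex losses: the critical value of $n/d$ lies between the orders $\kappa$ and $\kappa^2\log\kappa$. We also leave open whether Theorem 1 extends to step sizes above $1/(2nL)$.

## A RR, SGD and IG without Interpolation

Throughout the appendices we take $x^*=0$. A *word* is a list of distinct indices. For a word $W$, the map $G_W$ applies the corresponding steps in order.

**Lemma 1.** *If RR converges, then $G_\pi(0)=0$ for every permutation $\pi$. If also $\eta<1/L$, then $G_W(0)$ depends only on the set $S$ of indices in $W$. We denote it by $x_S$.*

*Proof.* Almost surely, each $\pi$ is drawn infinitely often. On the event $x^t\to0$, pass to the limit in $x^t=G_\pi(x^{t-1})$ along those epochs.

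If $\eta<1/L$, then $\|G_i(x)-G_i(y)\|\ge(1-\eta L)\|x-y\|$, so every step is injective. Let $W,W'$ be two orders of $S$, and let $V$ be an order of its complement. Then $G_V(G_W(0))=0=G_V(G_{W'}(0))$, so $G_W(0)=G_{W'}(0)$. ∎

**Proposition 1.** *Let Assumptions 1–3 hold, let $\eta<1/L$, and suppose that interpolation fails. Then SGD converges to $x^*$ with probability zero, even if it is observed only every $n$ steps. If RR converges, then for every order the epoch map of IG has a fixed point other than $x^*$.*

*Proof.* Let $g_i\ne0$. Almost surely, infinitely many of the consecutive blocks of $n$ SGD steps use only sample $i$. Convergence would then give $G_i^n(0)=0$. This is impossible, because the first step strictly decreases $f_i$ and the others do not increase it.

For IG, let $i$ be the last unfitted sample in the order. Write the order as $(V,W)$, where $W$ starts with $i$, and let $S$ be the set of indices in $W$. Computing $x_S$ with the fitted samples first gives $x_S=-\eta g_i\ne0$. By Lemma 1, $G_V(x_S)=0$ and $G_W(0)=x_S$. So the epoch fixes $x_S$. ∎

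## B Useful Lemmas

Let $h_i(x)=\nabla f_i(x)-g_i$. Then $h_i$ is $L$-Lipschitz, $h_i(0)=0$ and $\sum_ih_i=n\nabla f$.

**Lemma 2.** *Let $\eta\le1/(2nL)$ and let $W$ be a word.*

*(a) We have $\frac12\|x-y\|\le\|G_W(x)-G_W(y)\|\le2\|x-y\|$, and $G_W-\mathrm{Id}$ is $2n\eta L$-Lipschitz.*

*(b) If $\|g_V\|\le r$ for all prefixes $V$ of $W$, then $\|G_V(0)+\eta g_V\|\le\frac23\eta r$ for all these prefixes.*

*Proof.* The first claim follows from $(1-\eta L)^n\ge\frac12$ and $(1+\eta L)^n\le e^{1/2}<\frac53$. The map $G_W-\mathrm{Id}$ is a sum of at most $n$ maps $-\eta\nabla f_j\circ G_V$, each of which is $2\eta L$-Lipschitz.

For (b), let $\varepsilon_s$ be the norm of the error after $s$ steps. Then $\varepsilon_0=0$ and $\varepsilon_{s+1}\le\varepsilon_s+\eta L(\varepsilon_s+\eta r)$. Hence $\varepsilon_s+\eta r\le(1+\eta L)^s\eta r\le\frac53\eta r$. ∎

The next lemma uses standard vector balancing arguments (cf. [2]). We include its proof.

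**Lemma 3.** *Let $n>d$ and $\|g_i\|\le\gamma$ for all $i$. Set $b=\gamma\sqrt{d+1}$, and let $S\subseteq[n]$.*

*(a) $S$ can be split into sets $S_1,S_2$ with $\|g_{S_k}-\frac12g_S\|\le b/2$ and $|S_k|\le|S|/2+d+1$ for $k=1,2$.*

*(b) $S$ can be ordered so that every prefix sum of the $g_i$ is within $b(3+2\log(n/d))$ of the segment $[0,g_S]$.*

*Proof.* (a) Take a vertex $t$ of the nonempty polytope
$$
\textstyle\{t\in[0,1]^S:\ \sum_it_ig_i=\frac12g_S,\ \sum_it_i=\frac12|S|\}.
$$
It has at most $d+1$ fractional coordinates. Put each $i$ in $S_1$ independently with probability $t_i$. The size bounds always hold, and $\mathbb E\|g_{S_1}-\frac12g_S\|^2\le b^2/4$. So some outcome has the required properties.

(b) First let $|S|\le4(d+1)$, and put $v_i=g_i-g_S/|S|$. If the vectors $v_i$ chosen so far sum to $p$, the remaining ones sum to $-p$. One of them thus satisfies $\langle p,v_i\rangle\le0$, and we choose it next. At every stage $\|p\|^2\le\sum_i\|v_i\|^2\le|S|\gamma^2\le4b^2$. So the prefix sums of the $g_i$ are within $2b$ of the segment.

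For larger $S$, split it by (a) into parts of size at most $\frac34|S|$, order them recursively, and concatenate. The segments $[0,g_{S_1}]$ and $[g_{S_1},g_S]$ lie within $b/2$ of $[0,g_S]$. Each level of the recursion therefore adds at most $b/2$, and there are at most $1+\log_{4/3}(n/d)$ levels. ∎

We also need the extension theorem of Wells [22] (see also [1]). Let $\mathcal K$ be a closed subset of a Euclidean space, with prescribed values $a(x)$ and gradients $v(x)$ for $x\in\mathcal K$. These data extend to a function on the whole space with a $\Lambda$-Lipschitz gradient if, for all $x,y\in\mathcal K$,
$$
a(y)-a(x)\le\tfrac12\langle v(x)+v(y),y-x\rangle+\tfrac\Lambda4\|x-y\|^2-\tfrac1{4\Lambda}\|v(x)-v(y)\|^2 .
$$

**Lemma 4.** *Suppose that for all $x,y\in\mathcal K$,*
$$
\|v(x)-v(y)\|\le M\|x-y\|,\qquad|\langle v(x),y-x\rangle|\le M\|x-y\|^2.
$$
*Then there is a function with a $5M$-Lipschitz gradient that has value $0$ and gradient $v$ on $\mathcal K$.*

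*Proof.* Take $a=0$ and $\Lambda=5M$. The right side of Wells' condition is at least $(-1+\frac54-\frac1{20})M\|x-y\|^2\ge0$. ∎

## C Main Theorem Proofs

### C.1 Proof of Theorem 1

Suppose that $\gamma=\max_i\|g_i\|>0$. Set
$$
b=\gamma\sqrt{d+1},\qquad H=b\,(4+2\log(n/d)),\qquad R=\max_{S\subseteq[n]}\|g_S\|.
$$
By Lemma 1, $x_{A\cup B}=G_A(x_B)$ for disjoint sets $A,B$ and any order of $A$. We bound $R$ from below and from above.

*Step 1: a lower bound on $R$.* The identity $G_j(G_i(0))=G_i(G_j(0))$ gives $h_j(-\eta g_i)=h_i(-\eta g_j)$ for all $i,j$. Choose $i$ with $\|g_i\|=\gamma$. By (1),
$$
n\mu\eta\gamma\le\Big\|\sum_jh_j(-\eta g_i)\Big\|=\Big\|\sum_jh_i(-\eta g_j)\Big\|\le\eta L\sum_j\|g_j\| .
$$
Every vector $\xi$ satisfies $\sum_j\langle g_j,\xi\rangle_+\le R\|\xi\|$. Taking expectations for a standard Gaussian $\xi$ gives $\sum_j\|g_j\|\le R\sqrt{2\pi d}$. Hence
$$
n\gamma\le\kappa R\sqrt{2\pi d}. \tag{5}
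$$

*Step 2: balanced blocks.* Choose $P$ with $\|g_P\|=R$ and let $N=[n]\setminus P$, so that $g_N=-g_P$. Split $P=P_1\cup P_2$ and $N=N_1\cup N_2$ by Lemma 3(a). Call the four sets $P_k\cup N_l$ *balanced*.

A balanced set $B$ has $\|g_B\|\le b$. By Lemma 3(b), it has an order in which all prefix sums have norm at most $H$. Fix such an order. Lemma 2(b) gives
$$
\|x_V\|\le2\eta H\quad\text{for every prefix }V\text{ of }B,\text{ including }V=B. \tag{6}
$$

*Step 3: commuting a balanced block with another block.* Let $B$ be balanced and let $A$ be disjoint from $B$. Write $B_j$ for the set of predecessors of $j$ in $B$. Running through $B$ from $x_A$ and from $0$, and subtracting, we get
$$
\eta\sum_{j\in B}\big[h_j(x_{A\cup B_j})-h_j(x_{B_j})\big]=x_A+x_B-x_{A\cup B}=(G_A-\mathrm{Id})(0)-(G_A-\mathrm{Id})(x_B).
$$
By Lemma 2(a) and (6), the right side has norm at most $4n\eta^2LH$. Moreover, $\|x_{B_j}\|\le2\eta H$ and
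$$
\|x_{A\cup B_j}-x_A\|=\|G_A(x_{B_j})-G_A(0)\|\le4\eta H .
$$
Since each $h_j$ is $L$-Lipschitz and vanishes at $0$, it follows that
$$
\Big\|\sum_{j\in B}h_j(x_A)\Big\|\le10\,nL\eta H. \tag{7}
$$

*Step 4: a point with a small gradient.* Let $y_k=x_{P_k}$. Both points $G_{N_1}(y_k)=x_{P_k\cup N_1}$ have norm at most $2\eta H$. So $\|y_1-y_2\|\le8\eta H$ by Lemma 2(a).

Apply (7) with $(A,B)=(P_1,P_2\cup N_2)$ and with $(A,B)=(P_2,P_1\cup N_1)$. The two sets $B$ partition $[n]$, so
$$
n\|\nabla f(y_1)\|\le20\,nL\eta H+nL\|y_1-y_2\|\le28\,nL\eta H .
$$
By (1), $\|y_1\|\le28\kappa\eta H$.

*Step 5: an upper bound on $R$.* Order $P_1$ by Lemma 3(b). Its prefix sums have norm at most $\|g_{P_1}\|+H$, so Lemma 2(b) gives
$$
\|y_1\|\ge\tfrac13\eta\|g_{P_1}\|-\tfrac23\eta H.
$$
Thus $\|g_{P_1}\|\le86\kappa H$ and $R\le2\|g_{P_1}\|+b\le173\kappa H$. Substituting in (5) and using $b\le\gamma\sqrt{2d}$, we obtain
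$$
n\le692\sqrt\pi\,\kappa^2d\,(2+\log(n/d)),
$$
which implies (2).

Finally, put $q=n/d$ and $K=1300\kappa^2$. Since $\log q\le q/(2K)+\log2K$, inequality (2) gives $q\le2K(2+\log2K)\le C\kappa^2\log2\kappa$. ∎

### C.2 Proof of Theorem 2

Storing the visited samples in the iterate is an idea from generalization lower bounds [9, 20]. Smooth extension of prescribed gradients was used for SGD lower bounds in [5].

We first construct a problem with $m\ge3$ samples for a given $\eta\le1/m$. Its variable is $x=(z,w)$, where $z\in\mathbb R^m$ is restricted to $\sum_iz_i=0$, and $w\in\mathbb R^k$ with $k\ge2$. Below, $C$ denotes absolute constants.

*Step 1: the points visited from the minimizer.* For $S\subseteq[m]$ with $|S|=s$, let
$$
z_S=\mathbf 1_S-\tfrac sm\mathbf 1,\qquad r_s=\|z_S\|=\sqrt{s(m-s)/m}.
$$
For a second set $S'$ of size $s'$, let $\Delta=\min\{|s-s'|,\,m-|s-s'|\}$. Then
$$
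\|z_S-z_{S'}\|^2=|S\triangle S'|-\frac{(s-s')^2}m\ge\frac\Delta2,\qquad|r_s^2-r_{s'}^2|\le\Delta. \tag{8}
$$
Define $u_s=\sqrt m\,U(s/m)\in\mathbb R^k$, where
$$
U(q)=\big((1-2q)\sqrt{q(1-q)},\ \cos4\pi q-\cos2\pi q,\ 0,\dots,0\big).
$$
These vectors satisfy
$$
u_0=u_m=0,\qquad\sum_{s=0}^{m-1}u_s=0,\qquad\|u_s-u_{s'}\|\le C\sqrt\Delta,\qquad\|u_s\|\ge r_s/4. \tag{9}
$$
The sum vanishes by antisymmetry in the first coordinate, and because $m\ge3$ in the second. The third property holds because $U$ is $\frac12$-Hölder and vanishes at both ends of $[0,1]$. For the fourth, use the first coordinate if $|s/m-\frac12|\ge\frac18$. Otherwise the second coordinate of $u_s$ is at least $\sqrt{m/2}$.

For $\epsilon\in(0,1]$ to be fixed shortly, put
$$
w_s=-\eta\epsilon\sum_{l<s}u_l,\qquad p_S=(z_S,w_s).
$$
We have $w_0=w_m=0$ and $\|w_{s+1}-w_s\|\le C\epsilon/\sqrt m$. Therefore
$$
\|w_s-w_{s'}\|\le C\epsilon\Delta/\sqrt m\le C\epsilon\sqrt\Delta,\qquad\|w_s\|\le C\epsilon r_s. \tag{10}
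$$
The points $p_S$ are distinct, except that $p_\emptyset=p_{[m]}=0$. We will build a PL function $F$ with
$$
\nabla F(p_S)=(0,\epsilon u_s)\quad\text{for all }S. \tag{11}
$$

*Step 2: the gradient in $w$.* Prescribe $v(p_S)=(0,\epsilon u_s-w_s)$. By (9) and (10),
$$
\|v(p_S)-v(p_{S'})\|\le C\epsilon\sqrt\Delta,\qquad|\langle v(p_S),p_{S'}-p_S\rangle|\le C\epsilon\sqrt m\cdot\frac{\epsilon\Delta}{\sqrt m}\le C\epsilon\Delta .
$$
By (8), Lemma 4 applies with $M=C\epsilon$ and gives a function $\phi$. Fix $\epsilon$ as an absolute constant so small that $\nabla\phi$ is $\frac12$-Lipschitz and $\|w_s\|\le r_s$. Then $F_0(x)=\frac12\|x\|^2+\phi(x)$ is $\frac12$-strongly convex and $2$-smooth, and
$$
\nabla F_0(p_S)=(z_S,\epsilon u_s).
$$

*Step 3: cancelling the gradient in $z$.* Let $\delta=\epsilon/640$, $\theta=\delta\epsilon/32$ and $D(z,w)=(z,\delta w)$. Let $\mathcal N$ be the union of the open balls with centers $Dp_S$ and radii $\theta r_s$. Prescribe the gradient $(-z_S,0)$ at $Dp_S$, and the gradient $0$ outside $\mathcal N$. This is consistent, since $Dp_S\in\mathcal N$ unless $z_S=0$.

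The hypotheses of Lemma 4 hold with $M=1/\theta$. For a center $Dp_S$ and a point outside $\mathcal N$, this is because their distance is at least $\theta\|z_S\|$. For two centers, the first hypothesis is immediate, and the second follows from (8):
$$
|\langle z_S,z_{S'}-z_S\rangle|=\tfrac12\big|r_{s'}^2-r_s^2-\|z_S-z_{S'}\|^2\big|\le\tfrac32\|z_S-z_{S'}\|^2 .
$$
Let $\tilde\psi$ be the resulting function and put $\psi=\tilde\psi\circ D$. Then $\nabla\psi(p_S)=(-z_S,0)$. Since $5\delta^2/\theta=\frac14$, for all $x$ and $e=(e_z,e_w)$ we have
$$
|\langle\nabla\psi(x+e)-\nabla\psi(x),e\rangle|\le\tfrac5\theta\|De\|^2=\tfrac5\theta\|e_z\|^2+\tfrac14\|e_w\|^2. \tag{12}
$$

*Step 4: the objective and the PL inequality.* Define
$$
Q(z)=\frac1{2m}\sum_{i,j}(z_i-z_j-1)_+^2,\qquad F(x)=F_0(x)+\psi(x)+\frac{30}\theta Q(z).
$$
The function $Q$ is convex and $2$-smooth, and $\nabla Q(z_S)=0$ for all $S$. So (11) holds, and $F$ is $\Lambda$-smooth with the absolute constant $\Lambda=2+65/\theta$.

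We claim that $\|\nabla F(x)\|\ge\epsilon\|x\|/24$ for all $x$. If $Dx\notin\mathcal N$, then $\nabla\psi(x)=0$, so $\langle\nabla F(x),x\rangle\ge\frac12\|x\|^2$. Otherwise $\|Dx-Dp_S\|<\theta r_s$ for some $S$. In that case $\|x-p_S\|\le\epsilon r_s/32$ and $\|x\|\le3r_s$. Also $\|\nabla_w\psi(x)\|\le\delta\cdot\frac5\theta\cdot\theta r_s$. Hence
$$
\|\nabla_wF(x)\|\ge\frac{\epsilon r_s}4-\frac{2\epsilon r_s}{32}-5\delta r_s\ge\frac{\epsilon r_s}8,
$$
which proves the claim.

Since $\psi$ has compact support, $F$ is coercive. Its only stationary point, $0$, is therefore its unique minimizer. As $F(x)-F(0)\le\frac\Lambda2\|x\|^2$, the function $F$ is $\mu_0$-PL with $\mu_0=\epsilon^2/(576\Lambda)\le1$.

*Step 5: the losses and the contraction.* Let
$$
f_j(x)=F(x)-\tfrac1\eta\langle z_{\{j\}},z\rangle,\qquad j\in[m].
$$
These functions are $\Lambda$-smooth and bounded below, their average is $F$, and none is stationary at $0$. By (11), $G_j(p_S)=p_{S\cup\{j\}}$ whenever $j\notin S$.

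Consider one epoch from a fixed point $e_0$. Let $S_s$ be the set of its first $s$ samples, and write the iterate after $s$ steps as $p_{S_s}+e_s$. The epoch ends at $e_m$, and
$$
e_{s+1}=e_s-\eta\,\Gamma_s(e_s),\qquad\Gamma_s(e)=\nabla F(p_{S_s}+e)-\nabla F(p_{S_s}).
$$

For a fixed $\zeta\in\mathbb R^m$ with $\sum_i\zeta_i=0$, we have
$$
\langle\nabla Q(z_S+\zeta),\zeta\rangle=\frac1m\sum_{i,j}\big((z_S)_i-(z_S)_j-1+\zeta_i-\zeta_j\big)_+(\zeta_i-\zeta_j)\ge\frac1m\sum_{i\in S,\,j\notin S}(\zeta_i-\zeta_j)_+^2 .
$$
Indeed, all terms are nonnegative because $(z_S)_i-(z_S)_j\le1$, and equality holds in this bound when $i\in S$ and $j\notin S$. Moreover $\sum_{i,j}(\zeta_i-\zeta_j)_+^2=m\|\zeta\|^2$, and for $i\ne j$,
$$
\sum_{s=0}^{m-1}\Pr(i\in S_s,\ j\notin S_s)=\sum_{s=0}^{m-1}\frac{s(m-s)}{m(m-1)}=\frac{m+1}6 .
$$
Combining these facts with (12) and the strong convexity of $F_0$, we get for every fixed $e$
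$$
\sum_{s=0}^{m-1}\mathbb E\langle\Gamma_s(e),e\rangle\ge m\Big(\tfrac12\|e\|^2-\tfrac5\theta\|e_z\|^2-\tfrac14\|e_w\|^2\Big)+\tfrac{30}\theta\cdot\tfrac m6\|e_z\|^2\ge\tfrac m4\|e\|^2. \tag{13}
$$

Let $L_0=16\Lambda^2$, suppose that $\eta\le1/(2mL_0)$, and put $a=m\eta\Lambda\le\frac12$. Each $\Gamma_s$ is $\Lambda$-Lipschitz and vanishes at $0$. So $\|e_s\|\le2\|e_0\|$ and $\|e_s-e_0\|\le2a\|e_0\|$. Expanding $\|e_m\|^2$ around $e_0$ gives
$$
\|e_m\|^2\le\|e_0\|^2-2\eta\sum_{s=0}^{m-1}\langle\Gamma_s(e_0),e_0\rangle+8a^2\|e_0\|^2 .
$$
Since $8a^2\le m\eta/4$, inequality (13) yields
$$
\mathbb E\|e_m\|^2\le(1-\tfrac14m\eta)\|e_0\|^2. \tag{14}
$$

*Step 6: general parameters.* Multiplying all losses by a constant and dividing $\eta$ by it leaves the iterates unchanged, so we may assume $L=L_0$. Take $m=\min\{n,d-1\}$ and $k=d-m+1$, and add $n-m$ losses that are identically zero. Then $f=\frac mnF$ is $\frac mn\mu_0$-PL.

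Set $\kappa_0=2L_0/\mu_0$. As $m\ge\frac12\min\{n,d\}$, the hypothesis on $L/\mu$ gives $\mu\le\frac mn\mu_0$. So $f$ is $\mu$-PL and $n\mu\le m$. The zero losses do not move the iterate, and the others occur in a uniformly random order. Applying (14) in each epoch gives the stated rate. If $d>n$, then $m=n$ and no zero losses are added. ∎

### C.3 Proof of Theorem 3

For convex $L$-smooth $f_i$, co-coercivity states that $\|h_i(x)-h_i(y)\|^2\le L\langle h_i(x)-h_i(y),x-y\rangle$. It follows that
$$
\|G_i(x)-G_i(y)\|^2\le\|x-y\|^2-\eta(2-\eta L)\langle h_i(x)-h_i(y),x-y\rangle. \tag{15}
$$
Thus $G_i$ is nonexpansive. If it preserves the distance between $x$ and $y$, then $h_i(x)=h_i(y)$, so it also preserves the difference $x-y$.

*(a)* Suppose that RR converges. Fix $i$ and an order $W$ of the other samples, and let $q=G_W(0)$. By the first part of Lemma 1, $G_W(G_i(0))=0$ and $G_i(q)=0$. Hence
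$$
\|q\|=\|G_W(0)-G_W(G_i(0))\|\le\|G_i(0)\|=\|G_i(0)-G_i(q)\|\le\|q\| .
$$
Equality holds throughout. So every step of $W$ preserves the difference between the runs started at $0$ and at $G_i(0)=-\eta g_i$. Since $W$ is arbitrary,
$$
G_V(G_i(0))=G_V(0)-\eta g_i
$$
for every word $V$ that avoids $i$. By induction on length, $G_V(0)=-\eta g_V$ for every word $V$. Appending an index $j$ to $V$ gives (3).

Conversely, under (3) every epoch started at $0$ ends at $0$. Compare it with the epoch started at $x$ in the same order. The first index is uniform, and $\langle\nabla f(x),x\rangle\ge f(x)-f^*\ge\frac\mu2\|x\|^2$. By (15), the first step multiplies the expected squared distance by at most $1-\mu\eta(1-\eta L/2)$. The later steps do not increase it. This proves the rate. It also gives $\sum_t\mathbb E\|x^t\|^2<\infty$, so $x^t\to0$ almost surely.

*(b)* The set $K_j=\{x:\nabla f_j(x)=g_j\}$ is convex, being the set of minimizers of $f_j-\langle g_j,\cdot\rangle$. A point in every $K_j$ is stationary for $f$, so $\bigcap_jK_j=\{0\}$. By (3) and convexity, $K_j$ contains $-\eta\sum_it_ig_i$ whenever $t\in[0,1]^n$ and $t_j=0$.

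Let $\mathcal R=\{c\in\mathbb R^n:\sum_ic_ig_i=0\}$. For $c\in\mathcal R$ with $\|c\|_\infty\le1$, consider
$$
y=-\eta\sum_i(c_i)_+g_i=-\eta\sum_i(-c_i)_+g_i .
$$
For each $j$, one of these two sums gives $g_j$ the coefficient zero. So $y$ lies in every $K_j$, and $y=0$. The subspace $\mathcal R$ is therefore closed under taking positive parts.

It also contains the constant vectors. Hence it is closed under applying any continuous piecewise linear function to all coordinates. In particular, it contains the indicator of each level set of each of its elements.

Put $i$ and $j$ in the same group if $c_i=c_j$ for all $c\in\mathcal R$. A generic element of $\mathcal R$ has exactly these groups as its level sets. So $\mathcal R$ is spanned by their indicators, which is (4).

By (4), the $g_i$ span a space of dimension $\sum_B(|B|-1)\le d$, where the sum runs over the groups. A group of size one is a fitted sample, and every other group has $|B|\le2(|B|-1)$. So at most $2d$ samples are unfitted.

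*(c)* Define
$$
Z_j=\Big\{-\tfrac2L\sum_it_ig_i:\ t\in[0,1]^n,\ t_j=0\Big\},\qquad f_j(x)=\langle g_j,x\rangle+\tfrac L2\operatorname{dist}(x,Z_j)^2 .
$$
Each $f_j$ is convex, $L$-smooth and bounded below, and $\nabla f_j=g_j$ on $Z_j$. Thus $0$ minimizes $f$, with $f(0)=0$, and (3) holds for all $\eta<2/L$.

Let $\mathcal C_j$ be the cone generated by $Z_j$. It is finitely generated and hence closed. By (4), two coefficient vectors that represent the same point differ by a constant on each group. So if $y=-\sum_it_ig_i$ lies in $\mathcal C_j$, then $t_j$ is minimal within the group of $j$. If this holds for every $j$, then $t$ is constant on groups and $y=0$. Thus $\bigcap_j\mathcal C_j=\{0\}$.

By homogeneity and compactness of the unit sphere, there is $\beta>0$ with
$$
f(x)\ge\frac L{2n}\sum_j\operatorname{dist}(x,\mathcal C_j)^2\ge\beta\|x\|^2.
$$
So the minimizer is unique. By convexity, $f(x)\le\|\nabla f(x)\|\,\|x\|\le\|\nabla f(x)\|\sqrt{f(x)/\beta}$, which is the PL inequality with $\mu=\beta/2$. ∎
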